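\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{result}[theorem]{Result}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Horizons at which a Stochastic Game is Completely Mixed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a horizon $n$ exceptional for a finite zero-sum stochastic game if, from some state, some optimal strategy of the $n$-stage game omits an action at the first stage. If the undiscounted game is completely mixed, and the game has switching control or no transient state, we show that there are finitely many exceptional horizons and that they can be computed from rational data. Complete mixing of the discounted games gives no such control. Among games that are completely mixed for every discount factor, having no exceptional horizon is $\Pi^0_1$-complete and having finitely many is $\Sigma^0_2$-complete. This holds for one fixed, strictly positive transition law and symmetric $2\times2$ payoff matrices. For single player controlled games the second property is still undecidable, while deciding the first is equivalent to the Positivity Problem for linear recurrences.
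\end{abstract}

\section{Introduction}

A matrix game is completely mixed if no optimal strategy omits an action. Kaplansky \cite{kap} showed that such a game is square, has a unique solution, and can be recognised by a finite test. Through the matrices of Shapley \cite{shapley} the notion passes to discounted stochastic games. Filar \cite{filar} developed it for undiscounted games in the single player controlled class of Parthasarathy and Raghavan \cite{pr}, and Babu, Krishnamurthy and Parthasarathy \cite{bkp} treated further classes. Das, Parthasarathy and Ravindran \cite{dpr} compared complete mixing under different payoff criteria. For a single player controlled game whose undiscounted version is completely mixed, they showed that the $\beta$-discounted games are completely mixed for $\beta$ near $1$. If the payoff matrices are symmetric, so are the one-stage games.

Between the one-stage game and the undiscounted game lie the $n$-stage games. For which $n$ must the players use all their actions, and is there a test like Kaplansky's that covers all $n$ at once? We know of no earlier work on this question. For discount factors a test exists, because the set of $\beta$ at which a rational game is completely mixed is semialgebraic and can be computed by Tarski's procedure \cite{tarski}.

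The closest results concern value iteration and recurrences. Threshold questions for Markov chains are as hard as the Positivity Problem for linear recurrences \cite{aaow}, even for ergodic chains \cite{vah}. That problem is decidable up to order five \cite{ow} and, by a recent preprint, for simple recurrences \cite{simple}. To our knowledge it is open in general. For Markov decision processes, finding an optimal first action for a horizon given in binary is EXPTIME-complete \cite{bknps}, and several reachability questions for value iteration are decidable \cite{vw}. Moosbrugger \cite{moos} recently proved that positivity is undecidable for orbits of polynomial maps.

In this paper we study the set $E(\Gamma)$ of horizons at which a zero-sum game $\Gamma$ is not completely mixed. If the undiscounted game is completely mixed and has switching control or no transient state, then $E(\Gamma)$ is finite, and computable for rational data (Theorem \ref{thm:finite}). In the symmetric setting of \cite{dpr}, the sets that occur are exactly the finite subsets of $\{2,3,\dots\}$ (Theorem \ref{thm:sets}). Under switching control, $E(\Gamma)=\emptyset$ makes every discounted game completely mixed (Theorem \ref{thm:transfer}), and deciding whether $E(\Gamma)=\emptyset$ is equivalent to the Positivity Problem (Theorem \ref{thm:pos}). Finiteness of $E(\Gamma)$ is undecidable already when one player controls the transitions (Theorem \ref{thm:single}).

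Our main result (Theorem \ref{thm:main} and Corollary \ref{cor:main}) is that no test for all horizons exists when both players control the transitions. This remains true for games known to be completely mixed at every discount factor. The point of the proof is that a game can run a counter machine while every action stays in use, so the computation cannot rely on switching between maxima and minima. We use the squaring performed by a completely mixed $2\times2$ game, together with Moosbrugger's encoding of counters.

\section{Definitions and preliminaries}

Vectors carry the maximum norm and matrices the induced norm. The vector of ones is $e$, and $\ind[\cdot]$ is $1$ if the condition holds and $0$ otherwise.

\begin{definition}[Stochastic game]
A game $\Gamma$ has a finite state set $S$, payoff matrices $R(s)=(r(s,i,j))_{ij}$ and transition probabilities $q(t|s,i,j)$. Player-1 chooses the row and maximizes; player-2 chooses the column and minimizes. The game has \emph{switching control} if in each state $q$ depends on the action of at most one player. It is \emph{single player controlled} if this player is player-2 in every state. In algorithmic statements all data are rational.
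\end{definition}

A pair $(f,g)$ of stationary strategies has a transition matrix $Q(f,g)$ with Ces\`aro limit $Q^*(f,g)$, a reward vector $r(f,g)$, and the undiscounted payoff $\Phi(f,g)=Q^*(f,g)r(f,g)$. The pair is optimal in the undiscounted game if $\Phi(f',g)\le\Phi(f,g)\le\Phi(f,g')$ for all stationary $f',g'$. A strategy is completely mixed if it gives positive probability to every action. The chains $Q(f,g)$ of completely mixed pairs all have the same support. Their transient states and recurrent classes are called those of $\Gamma$. No pair of actions leads out of a recurrent class of $\Gamma$.

\begin{definition}[Shapley matrices]
For $w\in\R^S$ put
\[
R(s,w)=\Big(r(s,i,j)+\sum_{t}q(t|s,i,j)w(t)\Big)_{ij},\qquad (Tw)(s)=\val R(s,w).
\]
The map $T$ is nonexpansive. The value of the $n$-stage game with total payoff is $v_n=T^n0$. For $\beta\in[0,1)$ the value $v_\beta$ of the discounted game $\Gamma_\beta$ is the unique solution of $v=T(\beta v)$ \cite{shapley}.
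\end{definition}

\begin{definition}[Completely mixed game]
A matrix game is completely mixed if all optimal strategies of both players are completely mixed. A discounted or undiscounted game is completely mixed if it has an optimal stationary pair and all such pairs are completely mixed. By \cite{shapley}, $\Gamma_\beta$ is completely mixed if and only if every $R(s,\beta v_\beta)$ is.
\end{definition}

\begin{definition}[Exceptional horizon]
The game is \emph{completely mixed at horizon} $n\ge1$ if $R(s,v_{n-1})$ is completely mixed for all $s$. Otherwise $n$ is \emph{exceptional}. The set of exceptional horizons is $E(\Gamma)$.
\end{definition}

The optimal strategies of $R(s,v_{n-1})$ are exactly the first moves of optimal strategies in the $n$-stage game starting at $s$. In particular $1\notin E(\Gamma)$ says that the individual matrix games $R(s)$ are completely mixed.

\begin{definition}[Positivity Problem]
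Given a linear recurrence sequence $(u_n)_{n\ge0}$ with integer coefficients and initial values, decide whether $u_n\ge0$ for all $n$.
\end{definition}

\begin{definition}[Counter machine]
A counter machine has finitely many labels and finitely many counters with values in $\{0,1,\dots\}$. Each non-halting label $\alpha$ carries one instruction. It is either ``increase counter $i$ and go to $\alpha'$'', or ``if counter $i$ is zero go to $\alpha'$, otherwise decrease it and go to $\alpha''$''. At a halting label the configuration no longer changes.
\end{definition}

We write a configuration as a vector $z\in\Z^\nu$ listing the counters $z_i$ and the indicators $z_\alpha$ of the current label. A run then has the form
\begin{equation}\label{eq:machine}
z^{t+1}=z^t+\sum_j \ind[\ell_j(z^t)=1]\,d_j ,
\end{equation}
with finitely many vectors $d_j\in\Z^\nu$ and linear forms $\ell_j$. An increment uses the form $z_\alpha$. A test uses $z_\alpha$ to carry out its second branch, and $z_\alpha-z_i$ to add the difference between its first and second branch. Each $\ell_j(z^t)$ is an integer at most $1$, and the machine has halted at time $t$ if and only if $\ell_j(z^t)\le0$ for all $j$.

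We use the following known facts.

\begin{result}[\cite{kap}]\label{res:kap}
If one player of a matrix game has a completely mixed optimal strategy, then every optimal strategy of the other is an \emph{equalizer}: it yields the same payoff against all actions. A completely mixed matrix game is square and has a unique optimal pair. Complete mixing of a rational matrix game is decidable.
\end{result}

\begin{result}[see \cite{mills}]\label{res:mills}
The optimal strategy sets of a matrix game depend upper semicontinuously on the matrix, so the completely mixed matrices form an open set. If $A$ has the unique optimal pair $(x,y)$, then $\val(A+\Delta)=\val A+x^\top\Delta y+o(\|\Delta\|)$.
\end{result}

\begin{result}[\cite{minsky,soare}]\label{res:univ}
Let $W_k$ be the $k$-th recursively enumerable set. The set $\{k:W_k=\emptyset\}$ is $\Pi^0_1$-complete and $\{k:W_k\text{ is finite}\}$ is $\Sigma^0_2$-complete. Counter machines simulate Turing machines. So there is a counter machine with undecidable halting problem. There is also one that, on input $k$, starts at an unmarked label and visits a marked label exactly $|W_k|$ times.
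\end{result}

\section{Completely mixed undiscounted games}

We first express complete mixing of the undiscounted game through Shapley matrices. For single player controlled games, the assertion on transient states goes back to \cite{fr,filar}.

\begin{lemma}\label{lem:bias}
(i) Suppose $\Gamma$ has switching control or no transient state, and the undiscounted game is completely mixed with optimal pair $(f,g)$. Then both players have a single action in every transient state. For each recurrent class $C$ there are $\rho\in\R$ and $h\in\R^C$ such that $Th=h+\rho e$ on $C$ and each $R(s,h)$, $s\in C$, is completely mixed with optimal pair $(f(s),g(s))$.

(ii) If all transition probabilities are positive, $Th=h+\rho e$, and every $R(s,h)$ is completely mixed, then the undiscounted game is completely mixed.
\end{lemma}

\begin{proof}
(i) For the first assertion we may assume switching control. Let $v=\Phi(f,g)$. This is the optimal gain of the decision process obtained by fixing $g$, so $\sum_t q(t|s,i,g(s))v(t)\le v(s)$ for all $s,i$ \cite{fv}. Equality holds because $Q(f,g)v=v$ and $f$ is completely mixed. The same applies to player-2. By switching control, $Q(f',g')v=v$ for all stationary pairs.

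Suppose some player has a choice in a transient state. Take such a state $s$ at minimal distance from the recurrent classes in the graph of $Q(f,g)$, and say player-1 controls it. Let $i$ be an action that can make the first step of a shortest path. There are no choices at the intermediate states of this path. Let $f'$ equal $f$ except that it plays $i$ at $s$. Then $s$ is transient for $Q(f',g')$, whatever $g'$ is. Each recurrent class of $Q(f',g')$ is therefore a recurrent class of $Q(f,g')$ with the same rewards, so $\Phi(f',g')\ge v$ on it. Hence
\[
\Phi(f',g')=Q^*(f',g')\Phi(f',g')\ge Q^*(f',g')v=v .
\]
So $f'$ is optimal, and $i$ must be the only action of player-1 at $s$. But then $s$ is transient under all pairs, and the action of player-2 at $s$ has no effect on $\Phi$. So player-2 also has a single action there, a contradiction.

Now fix $C$ and solve $h+\rho e=r(f,g)+Q(f,g)h$ on $C$. For every stationary pair we have on $C$
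\begin{equation}\label{eq:gain}
\Phi(f',g')-\rho e=Q^*(f',g')\,\theta,\qquad \theta(s)=f'(s)^\top R(s,h)g'(s)-h(s)-\rho .
\end{equation}
Suppose a row of $R(s,h)$ earned more than $h(s)+\rho$ against $g(s)$. Moving $f(s)$ halfway to that row would keep the chain irreducible and, by \eqref{eq:gain}, earn more than $\rho$ against $g$. The same applies to columns. So $(f(s),g(s))$ is a saddle point of $R(s,h)$ with value $h(s)+\rho$.

Replace $f(s)$ by any optimal strategy of $R(s,h)$. By \eqref{eq:gain} the new strategy guarantees $\rho$ on $C$. It is optimal in $\Gamma$, since the other classes are unaffected and the transient states offer no choice. So it is completely mixed. The argument for player-2 is the same.

(ii) Let $(f(s),g(s))$ be the optimal pair of $R(s,h)$. By \eqref{eq:gain}, $(f,g)$ is optimal with value $\rho$. If $f'(s)\ne f(s)$, some column $j$ holds $f'(s)$ below $h(s)+\rho$. Let $g'$ play $j$ at $s$ and follow $g$ elsewhere. Then $\theta\le0$, $\theta(s)<0$ and $Q^*(f',g')$ is positive, so $f'$ is not optimal. Likewise $g$ is the only optimal strategy of player-2.
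\end{proof}

The next theorem is the finite horizon counterpart of the main theorem of \cite{dpr}. The passage from local to global convergence is a familiar property of nonexpansive maps; compare \cite{agn}.

\begin{theorem}\label{thm:finite}
Suppose $\Gamma$ has switching control or no transient state, and the undiscounted game is completely mixed. Then $E(\Gamma)$ is finite. There is an algorithm that lists $E(\Gamma)$ for every such rational game.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:bias} it suffices to treat one recurrent class, so let $S=C$ and $P=Q(f,g)$. Let $V$ be the space of vectors that are constant on each cyclic class of $P$. Since $f,g$ are completely mixed, every pair of actions moves each cyclic class into the next. So for $u\in V$ the matrix $R(s,w+u)$ is $R(s,w)$ plus the constant $(Pu)(s)$, and $Pu\in V$. Thus $T$ induces a nonexpansive map of $\R^C/V$ that fixes the class of $h$. Complete mixing of $R(s,w)$ depends only on the class of $w$.

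By Result \ref{res:mills}, $T$ is differentiable at $h$ with derivative $P$. On $\R^C/V$ we have $P^n\to0$. Hence, for some $\delta>0$, the orbit of every point of the open $\delta$-ball around $h$ converges to $h$ in the quotient. If the orbit of $w$ converges to $h$ and $\|w'-w\|<\delta$, then the orbit of $w'$ enters this ball by nonexpansiveness. Moving along a segment in steps shorter than $\delta$, we find that all orbits converge. So $v_n\to h$ modulo $V$, and every $R(s,v_n)$ is completely mixed for large $n$.

The recurrent classes and $V$ can be read from the support of $q$, and $v_n$ is rational. For $n=0,1,\dots$ use Tarski's procedure to decide the following sentence: there is $h'$ with $Th'-h'\in V$ such that all $R(s,w)$ are completely mixed whenever $\dist(w-h',V)\le\dist(v_n-h',V)$. It is true for large $n$. When it is true, nonexpansiveness shows that no horizon above $n$ is exceptional. The remaining horizons are tested one by one.
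\end{proof}

Some hypothesis on the transitions is needed.

\begin{example}
Consider one non-absorbing state with the matrix
\[
\begin{bmatrix}-1&1^*&-1^*\\-1&-1^*&1^*\\1^*&-1&-1^*\\-1^*&-1&1^*\end{bmatrix}.
\]
A star means a move to an absorbing $1\times1$ state with that payoff; otherwise the game stays. The uniform strategies guarantee $0$ for both players. An optimal $g$ must satisfy $g_2=g_3$ and $g_1=g_3$. An optimal $f$ must satisfy $f_1+f_2>0$, $f_3+f_4>0$, $f_1\ge f_2$, $f_3\ge f_4$ and $f_2+f_4\ge f_1+f_3$, so it is positive. The undiscounted game is thus completely mixed. Every horizon is exceptional, because the matrix is not square.
\end{example}

\section{Single player controlled and switching control games}

Under switching control, value iteration is affine for as long as the game stays completely mixed. The linear algebra in the next lemma is that of \cite{pr}.

\begin{lemma}\label{lem:affine}
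Let $\Gamma$ have switching control. Suppose each $R(s)$ is completely mixed, with value $\rho(s)$ and optimal pair $(f(s),g(s))$, and put $P=Q(f,g)$. There are vector valued affine maps $\varphi_s$, computable for rational data, such that $R(s,w)$ is completely mixed if and only if $\varphi_s(w)>0$. In that case $(Tw)(s)=\rho(s)+(Pw)(s)$.
\end{lemma}

\begin{proof}
Say player-2 controls $s$, so that $R(s,w)=R(s)+e\,b(w)^\top$ with $b$ linear. Consider the square system
\[
x^\top R(s)+b(w)^\top=\gamma e^\top,\qquad x^\top e=1
\]
in $(x,\gamma)$. A solution of the homogeneous system has $\gamma=0$, as multiplication by $g(s)$ shows. Then $f(s)+\epsilon x$ is optimal in $R(s)$ for small $\epsilon$, so $x=0$. Hence there is a unique solution $x=\varphi_s(w)$, affine in $w$, and $\gamma=\rho(s)+b(w)^\top g(s)$.

By the transposed argument $g(s)$ is the only equalizer of player-2 in $R(s)$, and hence in $R(s,w)$. If $\varphi_s(w)>0$, these two equalizers form an optimal pair, which is the only one by Result \ref{res:kap}. Conversely, if $R(s,w)$ is completely mixed, the optimal strategy of player-1 is a positive equalizer and so equals $\varphi_s(w)$.
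\end{proof}

Put $w_n=\sum_{k<n}P^k\rho$. Induction on $n$ gives, under the hypotheses of the lemma,
\begin{equation}\label{eq:crit}
E(\Gamma)=\emptyset\iff \varphi_s(w_n)>0\ \text{ for all } s\in S,\ n\ge0 .
\end{equation}

\begin{theorem}\label{thm:transfer}
If $\Gamma$ has switching control and $E(\Gamma)=\emptyset$, then $\Gamma_\beta$ is completely mixed for every $\beta\in[0,1)$.
\end{theorem}

\begin{proof}
Let $w=(I-\beta P)^{-1}\rho$. Then $\beta w=(1-\beta)\sum_{n\ge0}\beta^nw_n$, so $\varphi_s(\beta w)>0$ by \eqref{eq:crit}. By Lemma \ref{lem:affine}, every $R(s,\beta w)$ is completely mixed and $T(\beta w)=\rho+\beta Pw=w$. Hence $w=v_\beta$.
\end{proof}

The remaining results need a way of building games. As in the constructions for Markov chains in \cite{aaow,vah}, signed coefficients are carried by probabilities; here they are small perturbations of the uniform law.

The states are $0,1,\dots,m$, and $K=m+1$. The actions are $a,b\in\{-1,1\}$, and a mixed action is identified with its mean. In state $0$ the payoff is $-ab$ and the next state is uniform. So $R(0,w)$ is completely mixed, and its value is the average $\bar w$ of $w$. For $s\ge1$ we specify $q(t|s,a,b)$ for $t\ge1$, and state $0$ receives the remaining probability. Given $L\in\Q^{m\times m}$ and $\kappa,x^0\in\Q^m$, put
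\[
c=\kappa+Lx^0,\qquad \pi(w)=x^0+\big(w(s)-w(0)\big)_{s=1}^m .
\]

\begin{definition}[Realization]
Such a game \emph{realizes} $F:\R^m\to\R^m$ if its transition probabilities are positive, its payoff matrices are symmetric, and for every $w$:
\begin{enumerate}
\item[(a)] $\pi(Tw)=F(\pi(w))$;
\item[(b)] all $R(s,w)$ are completely mixed if and only if $\|\kappa+L\pi(w)\|<1$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:real}
Let $\Gamma$ realize $F$, and put $x^n=F^n(x^0)$.
\begin{enumerate}
\item[(i)] $n+1\in E(\Gamma)$ if and only if $\|\kappa+Lx^n\|\ge1$.
\item[(ii)] The vector $x^\beta=\pi(\beta v_\beta)$ satisfies $x^\beta=(1-\beta)x^0+\beta F(x^\beta)$. The game $\Gamma_\beta$ is completely mixed if and only if $\|\kappa+Lx^\beta\|<1$.
\item[(iii)] If $F(x)=x$ and $\|\kappa+Lx\|<1$ for some $x$, the undiscounted game is completely mixed.
\end{enumerate}
\end{lemma}

\begin{proof}
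We have $\pi(v_n)=x^n$, which gives (i). For (ii), note that $\pi(\beta v_\beta)=(1-\beta)x^0+\beta\pi(v_\beta)$ and $v_\beta=T(\beta v_\beta)$. For (iii), choose $h$ with $\pi(h)=x$. Then $Th-h$ is constant and Lemma \ref{lem:bias}(ii) applies.
\end{proof}

\begin{lemma}\label{lem:one}
Let $N\in\Q^{m\times m}$, and suppose $\|c\|<1$ and $\|N\|+2\|L\|<1/K$. Then a rational single player controlled game realizes
\[
F(x)=Nx-\psi(\kappa+Lx),\qquad \psi_s(y)=(1+c_s)(y_s-1)^++(1-c_s)(-1-y_s)^+ .
\]
\end{lemma}

\begin{proof}
For $s,t\ge1$ take
\[
r(s,a,b)=-(a-c_s)(b-c_s)+(Nx^0-x^0)_s,\qquad q(t|s,a,b)=\frac1K+N_{st}+(b-c_s)L_{st}.
\]
The norm bound makes all probabilities positive. With $x=\pi(w)$ and $y=\kappa+Lx$, the entries of $R(s,w)$ are
\[
(y_s-a)(b-c_s)+(Nx-x^0)_s+\bar w .
\]
If $|y_s|<1$, the game $(y_s-a)(b-c_s)$ has the unique saddle point $(y_s,c_s)$. If $y_s\ge1$ it has the saddle point $(1,-1)$, and if $y_s\le-1$ it has the saddle point $(-1,1)$. In each case its value is $-\psi_s(y)$.
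\end{proof}

Symmetry of the payoff matrices protects the first horizon and no other.

\begin{theorem}\label{thm:sets}
Let $\Gamma$ range over the single player controlled games with symmetric payoff matrices whose undiscounted game is completely mixed. Then $E(\Gamma)$ ranges exactly over the finite subsets of $\{2,3,\dots\}$.
\end{theorem}

\begin{proof}
The set $E(\Gamma)$ is finite by Theorem \ref{thm:finite}. The matrices $R(s)$ are completely mixed by \cite[Theorem 3.4]{dpr}, so $1\notin E(\Gamma)$.

Conversely let $E\subseteq\{2,\dots,d\}$. Take $m=d+1$, $\epsilon=1/(4K)$, $\kappa=0$ and $x^0_i=\epsilon^{-i}\ind[i\in E]$. Put $(Nx)_i=\epsilon x_{i+1}$ for $i<d$ and $(Lx)_m=\epsilon x_1$, all other rows being zero. Then $c=0$, so Lemma \ref{lem:one} applies. We have $(Lx^{n-1})_m=\ind[n\in E]$ and $F(0)=0$. Now use Lemma \ref{lem:real}(i) and (iii).
\end{proof}

\begin{theorem}\label{thm:pos}
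Deciding whether $E(\Gamma)=\emptyset$ is many-one equivalent to the Positivity Problem, both for switching control games and for single player controlled games.
\end{theorem}

\begin{proof}
Given a switching control game, first test horizon $1$. If it passes, use \eqref{eq:crit}. Since $w_{n+1}=\rho+Pw_n$, each coordinate of $\varphi_s(w_n)$ has the form $\lambda M^n\xi$ with a rational row $\lambda$, matrix $M$ and column $\xi$. Let $D$ be a common denominator. The coordinate is positive if and only if the integer $D^{n+2}\lambda M^n\xi-1$ is nonnegative. Interleaving these finitely many integer recurrence sequences gives one instance of the Positivity Problem.

Conversely let $(u_n)$ be given; we may assume $u_0\ge0$. Write $2u_n+1=\lambda M^n\xi$ with integer data and $M$ of order $d$. Take $m=d+1$ and
\[
N=\epsilon\begin{bmatrix}M&0\\0&0\end{bmatrix},\quad
L=\epsilon\begin{bmatrix}0&0\\-\lambda&0\end{bmatrix},\quad
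\kappa=\begin{bmatrix}0\\1\end{bmatrix},\quad
x^0=\begin{bmatrix}\xi\\0\end{bmatrix}.
\]
Choose a rational $\epsilon>0$ with $\epsilon(\|M\|+2\|\lambda\|)<1/K$ and $\epsilon\|\lambda\|\|\xi\|<1$. Then Lemma \ref{lem:one} applies. The only nonzero coordinate of $\kappa+Lx^n$ is $1-\epsilon^{n+1}(2u_n+1)\in(0,2)$. So $n+1$ is exceptional if and only if $u_n<0$.
\end{proof}

The converse of Theorem \ref{thm:transfer} fails in a strong sense.

\begin{theorem}\label{thm:single}
From a counter machine and an initial configuration one can compute a single player controlled game $\Gamma$, with symmetric $2\times2$ payoff matrices and positive transition probabilities, such that every $\Gamma_\beta$, $\beta\in[0,1)$, is completely mixed and
\[
E(\Gamma)=\{t+2:\ t\ge0\text{ and the machine has not halted at time }t\}.
\]
Hence finiteness of $E(\Gamma)$ is undecidable for such games, even with a fixed number of states.
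\end{theorem}

\begin{proof}
Use the notation of \eqref{eq:machine}. Write $x=(\sigma,\tau,\omega,\gamma)$, where $\sigma,\tau\in\R$, $\omega\in\R^\nu$, and $\gamma$ has one coordinate for each $j$. For a rational $\epsilon\in(0,1)$ put
\[
Z(x)=\omega-\frac1{2-\epsilon}\sum_j\gamma_jd_j,\qquad
Nx=\epsilon\big(0,\ \tau+\sigma,\ Z(x)+\sigma z^0,\ 0\big),\qquad x^0=(1,0,0,0).
\]
In the row of $\gamma_j$ put $\kappa_j=1$ and $(Lx)_j=\epsilon\big(2\ell_j(Z(x))-\tau-\sigma\big)$. The other rows of $\kappa$ and $L$ are zero. Thus $c$ equals $1-\epsilon$ in the rows of $\gamma$ and $0$ elsewhere.

There is a computable $C\ge1$, independent of $\epsilon$, with $\|N\|,\|L\|\le C\epsilon$. Choose $\epsilon$ so that $6C^2K\epsilon<1$ and $\epsilon(2\|z^0\|+1)<1$. Lemma \ref{lem:one} then gives a game.

We claim that $x^{t+1}$ has $\sigma=0$, $\tau=\epsilon^{t+1}$ and $Z(x^{t+1})=\epsilon^{t+1}z^t$. This holds for $t=0$ because $\psi(c)=0$. If it holds for $t$, then
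\begin{equation}\label{eq:gate}
(\kappa+Lx^{t+1})_j=1+\epsilon^{t+2}\big(2\ell_j(z^t)-1\big).
\end{equation}
This number is positive, since $\ell_j(z^t)\ge-\|z^0\|-t$. So in $x^{t+2}$ we have $\omega=\epsilon^{t+2}z^t$ and $\gamma_j=-(2-\epsilon)\epsilon^{t+2}\ind[\ell_j(z^t)=1]$. The claim for $t+1$ follows from \eqref{eq:machine}. By \eqref{eq:gate}, the horizon $t+2$ is exceptional if and only if some $\ell_j(z^t)$ equals $1$. This proves the formula for $E(\Gamma)$.

Finally, $F(0)=0$ and $F$ has Lipschitz constant at most $3C\epsilon\le1/2$. Lemma \ref{lem:real}(ii) gives $\|x^\beta\|\le2(1-\beta)$, and then $\|x^\beta-(1-\beta)x^0\|\le6C\epsilon(1-\beta)$. Therefore
\[
\big|(Lx^\beta)_j+\epsilon(1-\beta)\big|\le6C^2\epsilon^2(1-\beta)<\epsilon(1-\beta).
\]
So $-2<(Lx^\beta)_j<0$ for all $j$, and $\Gamma_\beta$ is completely mixed. The number of states depends only on the machine, so Result \ref{res:univ} gives the last assertion.
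\end{proof}

\section{Games controlled by both players}

In Theorem \ref{thm:single} each step of the machine costs an exceptional horizon. By Lemma \ref{lem:affine}, a switching control game can do nothing nonlinear without one. When both players influence the transition, a completely mixed state can square a number.

\begin{lemma}\label{lem:two}
If $2\|L\|<1/K$, then a rational game whose transition law depends only on $L$ realizes
\[
F_s(x)=\min\big\{(\kappa+Lx)_s^2,\,1\big\}.
\]
\end{lemma}

\begin{proof}
For $s,t\ge1$ take
\[
r(s,a,b)=-ab+c_s(a+b)-x^0_s,\qquad q(t|s,a,b)=\frac1K+(a+b)L_{st}.
\]
With $y=\kappa+L\pi(w)$, the entries of $R(s,w)$ are
\[
y_s^2-(a-y_s)(b-y_s)-x_s^0+\bar w .
\]
If $|y_s|<1$, the unique saddle point is $(y_s,y_s)$, where the first two terms add up to $y_s^2$. If $y_s\ge1$ then $(1,-1)$ is a saddle point, and if $y_s\le-1$ then $(-1,1)$ is. At these points the first two terms add up to $1$.
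\end{proof}

We next run a machine by a homogeneous quadratic map. The idea of Step 1 below is Moosbrugger's \cite{moos}: integers are stored as approximate exponents in a base that is squared at every step. We need a map that is independent of the input and whose sign is known at every step, so we give a full proof.

\begin{lemma}\label{lem:quad}
For every counter machine with a marked label there are an integer $p\ge1$, a homogeneous quadratic map $G:\Q^\mu\to\Q^\mu$ and a rational linear form $\lambda$ with the following property. From an initial configuration one can compute $\zeta\in\Q^\mu$ such that $\lambda G^n(\zeta)<0$ if $n=pt$ and the label at time $t$ is the marked one, and $\lambda G^n(\zeta)>0$ for all other $n\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a rational map.} For positive $U$ and $X=(X_1,\dots,X_\nu)$ define
\[
M_j=\prod_iX_i^{\ell_{ji}},\qquad I_j=\frac{U(M_j+U)}{M_j+U^2},\qquad
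U'=U^2,\qquad X_i'=\Big(X_i\prod_jI_j^{3d_{ji}}\Big)^2,
\]
where $\ell_{ji}$ and $d_{ji}$ are the coefficients of $\ell_j$ and $d_j$ in \eqref{eq:machine}. Let $D=1+\sum_j\|d_j\|$. Iterate $(U,X)\mapsto(U',X')$ from $U_0=2^{12D}$ and $X_{0,i}=U_0^{3z_i^0}$. Put $\xi_i^t=\log X_{t,i}/\log U_t$. We claim that
\begin{equation}\label{eq:err}
\|\xi^t-3z^t\|\le\tfrac12(1-2^{-t}).
\end{equation}
This is clear for $t=0$. Assume it for $t$. Each $\ell_j$ has at most two nonzero coefficients, both of modulus $1$, so $|\ell_j(\xi^t)-3\ell_j(z^t)|\le1$. If $\ell_j(z^t)\le0$, then $M_j\le U_t$ and so $1\le I_j\le2$. If $\ell_j(z^t)=1$, then $M_j\ge U_t^2$ and so $U_t/2\le I_j\le U_t$. In both cases
\[
\Big|\frac{\log I_j}{\log U_t}-\ind[\ell_j(z^t)=1]\Big|\le\frac{\log2}{\log U_t}=\frac{2^{-t}}{12D}.
\]
Since $\xi^{t+1}=\xi^t+3\sum_jd_j\log I_j/\log U_t$, the error grows by at most $2^{-t-2}$. This proves \eqref{eq:err}. Let $*$ be the coordinate of the marked label. By \eqref{eq:err}, $U_t-X_{t,*}$ is negative if $z^t_*=1$ and positive if $z^t_*=0$.

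\emph{Step 2: a homogeneous map.} The map of Step 1 uses no subtraction. In the variables $Y=(U,X)$ it can therefore be written as $(P_1/P_0,\dots,P_{\nu+1}/P_0)$, with nonzero polynomials $P_i$ having nonnegative integer coefficients. Choose $p\ge1$ with $2^p\ge\deg P_i$ for all $i$, and put
\[
H(\tau,Y)=\tau^{2^p}\big(P_0(Y/\tau),\dots,P_{\nu+1}(Y/\tau)\big).
\]
This is a homogeneous polynomial map of degree $2^p$. Since $P_0$ is positive at positive points, $H^t(1,Y_0)=\tau_t(1,Y_t)$ with $\tau_t>0$.

\emph{Step 3: degree two.} For $0\le k<p$ let $V_k$ have one coordinate for each monomial of degree $2^k$ in $(\tau,Y)$, and let $\iota_k(\tau,Y)\in V_k$ list these monomials. A monomial of degree $2^{k+1}$ is a product of two of degree $2^k$. So there are homogeneous quadratic maps $G_k:V_k\to V_{k+1}$ with $G_k\iota_k=\iota_{k+1}$ for $k<p-1$, and $G_{p-1}:V_{p-1}\to V_0$ with $G_{p-1}\iota_{p-1}=H$. Together they define $G$ on $V_0\oplus\dots\oplus V_{p-1}$.

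Let $\zeta=(1,Y_0)\in V_0$. Then $G^{pt+k}(\zeta)=\iota_k(\tau_t(1,Y_t))\in V_k$, the other components being zero. Take $\lambda$ to be $U-X_*$ on $V_0$, and the coordinate $\tau^{2^k}$ on $V_k$ for $k\ge1$.
\end{proof}

\begin{theorem}\label{thm:main}
For every counter machine with a marked label there are an integer $p\ge1$ and a rational transition law, with positive probabilities and two actions for each player in each state, having the following property. From any initial configuration whose label is unmarked one can compute symmetric rational payoff matrices such that, in the resulting game $\Gamma$,
\begin{enumerate}
\item[(i)] $E(\Gamma)=\{pt+1:\ \text{the label at time $t$ is the marked one}\}$;
\item[(ii)] $\Gamma_\beta$ is completely mixed for every $\beta\in[0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $p,G,\lambda,\zeta$ from Lemma \ref{lem:quad}; then $\lambda\zeta>0$. Write $y^{\circ2}$ for the coordinatewise square. Every rational quadratic form is a rational combination of squares of rational linear forms. So $G(u)=B(Au)^{\circ2}$ with $A\in\Q^{d\times\mu}$ and $B\in\Q^{\mu\times d}$. After adding zero rows to $A$ and unit columns to $B$, we may assume that $B$ is surjective. Let $m=d+1$ and
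\[
L=\epsilon\begin{bmatrix}AB&0\\-\lambda B&0\end{bmatrix},\qquad
\kappa=\begin{bmatrix}0\\1\end{bmatrix},
\]
where $\epsilon>0$ is rational and $2\|L\|<1/K$. In particular $\|L\|\le1/4$. These data depend only on the machine.

Now find a rational $\eta$ with $B\eta=\zeta$, and a rational $\delta>0$ with
\begin{equation}\label{eq:delta}
\delta\|\eta\|\le1,\qquad \delta\|\eta\|^2<\epsilon\lambda\zeta .
\end{equation}
Put $x^0=(\delta\eta,0)$, and let $\Gamma$ be the game of Lemma \ref{lem:two}. Write $\eta^n$ and $\eta^\beta$ for the first $d$ coordinates of $x^n$ and $x^\beta$.

(i) We have $\|x^n\|\le1$ and so $\|Lx^n\|\le1/4$. Hence $\eta^{n+1}=(\epsilon AB\eta^n)^{\circ2}$, which gives $B\eta^{n+1}=\epsilon^2G(B\eta^n)$. By homogeneity, $B\eta^n$ is a positive multiple of $G^n(\zeta)$. The first $d$ coordinates of $\kappa+Lx^n$ have modulus at most $1/4$. The last one is $1-\epsilon\lambda B\eta^n\ge3/4$. So $n+1$ is exceptional if and only if $\lambda G^n(\zeta)\le0$, and Lemma \ref{lem:quad} gives (i).

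(ii) Since $\min\{y^2,1\}\le|y|$, Lemma \ref{lem:real}(ii) gives $\|\eta^\beta\|\le(1-\beta)\delta\|\eta\|+\|\eta^\beta\|/4$. Therefore
\[
\|Lx^\beta\|\le\tfrac14\|\eta^\beta\|\le\tfrac13(1-\beta)\delta\|\eta\|\le\tfrac13 .
\]
The same equation now gives
\[
\|\eta^\beta-(1-\beta)\delta\eta\|\le\|Lx^\beta\|^2\le(1-\beta)\delta^2\|\eta\|^2 .
\]
The row $\epsilon\lambda B$ has norm at most $1$, so by \eqref{eq:delta}
\[
\epsilon\lambda B\eta^\beta\ge(1-\beta)\,\delta\,\big(\epsilon\lambda\zeta-\delta\|\eta\|^2\big)>0 .
\]
Thus the last coordinate of $\kappa+Lx^\beta$ lies in $[2/3,1)$ and the others lie in $[-1/3,1/3]$. So $\Gamma_\beta$ is completely mixed.
\end{proof}

\begin{corollary}\label{cor:main}
There is one rational transition law, with positive probabilities and two actions for each player in each state, for which the following holds. Given symmetric rational payoff matrices, deciding whether $E(\Gamma)=\emptyset$ is $\Pi^0_1$-complete, and deciding whether $E(\Gamma)$ is finite is $\Sigma^0_2$-complete. Both statements remain true for the games that are completely mixed at every discount factor. Among these games, the first exceptional horizon, when there is one, has no computable upper bound.
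\end{corollary}

\begin{proof}
The vectors $v_n$ are rational and computable, so the relation $n\in E(\Gamma)$ is decidable by Result \ref{res:kap}. This gives membership in $\Pi^0_1$ and $\Sigma^0_2$. Apply Theorem \ref{thm:main} to the second machine of Result \ref{res:univ}. On input $k$ it gives a game with $|E(\Gamma)|=|W_k|$, which proves hardness. A computable bound on the first exceptional horizon would decide emptiness.
\end{proof}

Theorem \ref{thm:transfer} also fails when both players control the transitions, even if the undiscounted game is completely mixed.

\begin{example}
In Lemma \ref{lem:two} take $m=5$, $\epsilon=1/25$, $x^0=(1,0,0,0,0)$ and
\[
\kappa=(0,0,0,0,1-\epsilon^5/8),\qquad Lx=\epsilon\,(0,\ x_1,\ x_1+x_2,\ x_1-x_2,\ x_3-x_4).
\]
Along the orbit of $x^0$ we have $x_1x_2=0$ and hence $x_3=x_4$. So $E(\Gamma)=\emptyset$. The fixed point $(0,0,0,0,\kappa_5^2)$ shows that the undiscounted game is completely mixed. For $\beta=1/2$, the vector $x^\beta$ has $x_1=1/2$, $x_2=\epsilon^2/8$ and $x_3-x_4=\epsilon^4/8$. Then $(\kappa+Lx^\beta)_5=1$, so $\Gamma_{1/2}$ is not completely mixed.
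\end{example}

\section{Open problems}

We have not tried to keep the number of states in Corollary \ref{cor:main} small. What is the least number for which emptiness of $E(\Gamma)$ is undecidable, and is it decidable for absorbing games? For single player controlled games, Theorem \ref{thm:single} reduces the halting problem to finiteness of $E(\Gamma)$. We do not know whether there is a reduction in the other direction.

\end{document}
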